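\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pid}{P_{\mathrm{ID}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}

\title{Adding Up the Errors: A Short Proof of the Calibration Bound for Max-Quantile OOD Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An out-of-distribution (OOD) detector that combines several statistics must be calibrated from a finite amount of in-distribution data. For the Signal in the Noise (SITN) detector, Bomatter, Geary and Gouk state a uniform bound on the calibration error at confidence $1-\delta$. Their argument passes through three lemmas and, as written, gives confidence $1-2\delta$. We give a direct proof at the stated confidence. It uses one deterministic estimate, the Dvoretzky--Kiefer--Wolfowitz inequality, and convexity. It needs no auxiliary lemmas, and it removes the logarithmic dependence on the number of statistics.
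\end{abstract}

\section{Introduction}

An OOD detector is useful only if its operator knows how often it will raise a false alarm. SITN \cite{sitn} addresses this with two held-out samples. The first converts $k$ test statistics into empirical quantiles, whose maximum $\hat M$ is the OOD score. The second provides the empirical cumulative distribution function (CDF) of this score. The main theorem of Bomatter et al.\ \cite[Theorem H.1]{sitn} says that this CDF is uniformly close to the CDF of the ideal score $M$, which uses the true quantiles.

The original proof begins by fixing a confidence radius. It inverts the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, extends the result to $k$ statistics, bounds $|M-\hat M|$, sandwiches one CDF between two shifts of another, and estimates a modulus of continuity. Its last step adds two bounds, each of which may fail with probability $\delta$. This gives confidence $1-2\delta$, and halving $\delta$ would change the constants in the theorem.

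We leave the estimation errors random, add them up, and take an expectation at the end. This has three benefits.
\begin{itemize}
\item The comparison of $M$ with $\hat M$ becomes a single inequality that holds for every calibration set.
\item The theorem follows with its stated constants and confidence, for all sample sizes and without a case distinction.
\item The failure probability is never divided among the statistics, so $\log(2k/\delta)$ improves to $\log(2/\delta)$.
\end{itemize}

\section{Related Work}

\paragraph{Calibrating Combined Statistics}
The closest work is \cite[Appendix H]{sitn}, and we know of no other treatment of this theorem. Our first step streamlines the use of uniform marginals in its Lemma H.6. That step is also a form of the classical Lipschitz property of copulas \cite{nelsen}. Earlier, Stutz et al.\ \cite{stutz} corrected combined conformal $p$-values with an empirical CDF from a second split, and controlled the correction by DKW.

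\paragraph{Adding Tail Bounds}
Rio \cite{rio} used H\"older's inequality to show that Chernoff bounds on quantiles can be added without losing confidence; see also Pinelis \cite{pinelis}. Our last step adapts this idea to the case where one summand has only a conditional tail bound. Our second step amounts to converting $p$-values into e-values by $p\mapsto p^{-1/2}/2$ and averaging them, as in Vovk and Wang \cite{vovk}. We carry out both calculations directly.

\paragraph{The DKW Inequality}
Like the original proof, ours uses the DKW inequality \cite{dkw} with the sharp constant of Massart \cite{massart}. Reeve \cite{reeve} found a martingale proof of this inequality, and Le Boudec \cite{leboudec} has since given a less technical one. For completeness, Appendix~\ref{app:dkw} contains a condensed variant of Reeve's argument.

\section{Calibration}

Let $X\sim\Pid$, and let $S_1,\dots,S_k$ be fixed real-valued statistics of $X$, with arbitrary dependence. Their CDFs $F_1,\dots,F_k$ are assumed continuous, as in the proof in \cite{sitn}, so each $U_i=F_i(S_i)$ is uniform on $[0,1]$. Let $C_1$ and $C_2$ be i.i.d.\ samples from $\Pid$, independent of each other and of $X$. Write $\hat F_i$ for the empirical CDF of $S_i$ on $C_1$, and put
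\[
M=\max_i F_i(S_i),\qquad \hat M=\max_i \hat F_i(S_i).
\]
Let $F_M$ be the CDF of $M$, let $F_{\hat M}$ be the CDF of $\hat M$ given $C_1$, and let $\hat F_{\hat M}$ be the empirical CDF of $\hat M$ on $C_2$.

\subsection{Error Control}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|F_M-\hat F_{\hat M}\|_\infty\le 2k\sqrt{\frac{1}{2|C_1|}\log\frac2\delta}+\sqrt{\frac{1}{2|C_2|}\log\frac2\delta}.
\]
\end{theorem}

Theorem H.1 of \cite{sitn} is the same statement with the larger quantity $\log(2k/\delta)$ under the first root, so it follows at once.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The only external result we need is the following.

\begin{theorem}[DKW inequality \cite{dkw,massart}]\label{thm:dkw}
If $\hat F$ is the empirical CDF of $n$ i.i.d.\ draws from a CDF $F$, continuous or not, then $P(\|\hat F-F\|_\infty>\epsilon)\le 2e^{-2n\epsilon^2}$ for all $\epsilon\ge0$.
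\end{theorem}

Put $L=\log(2/\delta)$. In terms of $D=\|\hat F-F\|_\infty$ and $r=\sqrt{L/(2n)}$, this gives
\begin{equation}\label{eq:tail}
P(D/r-1>s)\le\delta e^{-2Ls}\qquad\text{for all real } s.
\end{equation}
Indeed, for $s\ge-1$ the DKW bound is $2e^{-L(1+s)^2}\le 2e^{-L(1+2s)}$, and for $s<-1$ the right side of \eqref{eq:tail} exceeds $1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write the claimed bound as $2ka+b$, where $a=\sqrt{L/(2|C_1|)}$ and $b=\sqrt{L/(2|C_2|)}$. Define
\[
D_0=\|\hat F_{\hat M}-F_{\hat M}\|_\infty,\qquad
D_i=\|\hat F_i-F_i\|_\infty,\qquad
\bar D=\frac1k\sum_{i=1}^kD_i .
\]

\emph{Step 1: the errors add.}
Fix $C_1$ and $t$. If $\hat M\le t<M$, then some $U_i$ lies in $(t,t+D_i]$. If $M\le t<\hat M$, then some $U_i$ lies in $(t-D_i,t]$. Each of the two events therefore has probability at most $k\bar D$. The difference of their probabilities is $F_{\hat M}(t)-F_M(t)$, so
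\begin{equation}\label{eq:add}
\|F_M-\hat F_{\hat M}\|_\infty\le k\bar D+D_0 .
\end{equation}

\emph{Step 2: the first sample.}
Let $R=e^{L(\bar D/a-2)}$. By \eqref{eq:tail}, $P(e^{L(D_i/a-1)}>v)\le v^{-2}$ for $1\le i\le k$ and $v>0$. Convexity of the exponential then gives
\begin{equation}\label{eq:mean}
\E R\le\frac{e^{-L}}{k}\sum_{i=1}^k\E e^{L(D_i/a-1)}\le\frac\delta2\int_0^\infty\min(1,v^{-2})\,dv=\delta .
\end{equation}

\emph{Step 3: the second sample.}
Let $q$ be the probability, given $C_1$, that the claimed bound fails. By \eqref{eq:add}, failure requires $D_0/b-1>-(ka/b)(\bar D/a-2)$. Given $C_1$, this threshold is a constant and the scores on $C_2$ are i.i.d.\ with CDF $F_{\hat M}$. Hence \eqref{eq:tail} gives $q\le\delta R^{c}$, where $c=2ka/b$. Since $q\le1$, the weighted AM--GM inequality yields
\[
q\le q^{\frac1{1+c}}\le\delta^{\frac1{1+c}}R^{\frac c{1+c}}\le\frac{\delta+cR}{1+c}.
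\]
By \eqref{eq:mean}, the failure probability $\E q$ is at most $\delta$.
\end{proof}

\section{Discussion and Conclusions}

Step 1 alone replaces the chain of lemmas in \cite{sitn}. Applying DKW and a union bound to \eqref{eq:add} gives what that chain establishes, namely the original bound at confidence $1-2\delta$, and with $k$ in place of the leading factor $2k$. Steps 2 and 3 take the place of the union bound. They spend the spare factor of two to reach confidence $1-\delta$ and to remove $k$ from the logarithm.

The continuity assumption is implicit in the statement of \cite[Theorem H.1]{sitn}, and it cannot be dropped. Take $k=1$, let $S_1$ be a fair Bernoulli variable, and let $|C_1|$ be odd. With probability $1/2$ we have $\hat F_1(0)>1/2$. In that case $\hat F_{\hat M}(1/2)=0$ while $F_M(1/2)=1/2$, however large the samples are.

Finally, Bomatter et al.\ state a bound on the false positive rate as a corollary. Because $\hat M$ is discrete, that bound also requires control of ties at the decision threshold. Appendix~\ref{app:type1} confirms it with the original constants. This is separate from the proof of Theorem~\ref{thm:main}.

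\begin{thebibliography}{99}
\bibitem{sitn} P. Bomatter, J. Geary and H. Gouk. The Signal in the Noise: OOD Detection Through Goodness-of-Fit Testing in Factorised Latent Spaces. arXiv:2605.22496, 2026.
\bibitem{nelsen} R. B. Nelsen. \emph{An Introduction to Copulas}. Second edition, Springer, 2006.
\bibitem{stutz} D. Stutz, A. Guha Roy, T. Matejovicova, P. Strachan, A. T. Cemgil and A. Doucet. Conformal prediction under ambiguous ground truth. arXiv:2307.09302, 2023.
\bibitem{rio} E. Rio. Local invariance principles and their application to density estimation. \emph{Probability Theory and Related Fields} 98 (1994), 21--45.
\bibitem{pinelis} I. Pinelis. (Quasi)additivity properties of the Legendre--Fenchel transform and its inverse, with applications in probability. \emph{Journal of Convex Analysis} 24 (2017), 889--901.
\bibitem{vovk} V. Vovk and R. Wang. E-values: calibration, combination and applications. \emph{Annals of Statistics} 49 (2021), 1736--1754.
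\bibitem{dkw} A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics} 27 (1956), 642--669.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18 (1990), 1269--1283.
\bibitem{reeve} H. W. J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.
\bibitem{leboudec} J.-Y. Le Boudec. An Elementary Proof of the Dvoretzky--Kiefer--Wolfowitz--Massart Inequality. arXiv:2607.04387, 2026.
\end{thebibliography}

\appendix

\section{The DKW Inequality}\label{app:dkw}

Readers who accept Theorem~\ref{thm:dkw} as a citation, as \cite{sitn} does, may skip this appendix. The martingale, and the idea of choosing its parameter at a saddle point, are due to Reeve \cite{reeve}.

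Let $N(t)$ count how many of $n$ independent uniform points in $[0,1]$ are at most $t$. We show that
\begin{equation}\label{eq:onesided}
P\bigl(N(t)/n>t+\epsilon\text{ for some }t\in[0,1]\bigr)\le e^{-2n\epsilon^2}.
\end{equation}
Reflecting the points about $1/2$ handles downward deviations. The quantile transform realises any empirical CDF as $\hat F(x)=N(F(x))/n$, so Theorem~\ref{thm:dkw} follows. We may assume $0<\epsilon<1$.

\paragraph{Choice of Parameter}
Let $\kl(p\|u)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u}$. For $p\in(\epsilon,1)$, put
\[
K(p)=\kl(p\|p-\epsilon)=\int_{p-\epsilon}^p\frac{p-x}{x(1-x)}\,dx\ge2\epsilon^2 .
\]
Since $K(p)\to\infty$ as $p\downarrow\epsilon$ and $K'(p)\to\infty$ as $p\uparrow1$, the function $K$ has an interior minimiser $p_*$. Set $\lambda=\epsilon/(1-p_*)$ and
\[
g(p)=p\log\Bigl(1+\frac{\lambda}{p-\epsilon}\Bigr)-\log(1+\lambda)
=\int_0^\lambda\frac{dx}{1+(x-\epsilon)/p}-\log(1+\lambda).
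\]
The difference $K(p)-g(p)=\kl\bigl(p\,\big\|\,\frac{p-\epsilon+\lambda}{1+\lambda}\bigr)$ is nonnegative and vanishes at $p_*$. Hence $g'(p_*)=K'(p_*)=0$. The integral shows that $g$ is convex as a function of $1/p$, so this critical point is a global minimum. Thus $g(p)\ge K(p_*)\ge2\epsilon^2$ on $(\epsilon,1)$.

\paragraph{The Martingale}
For $0<s<t\le1$, given $(N(u))_{u\ge t}$, the count $N(s)$ is binomial with parameters $N(t)$ and $s/t$. Therefore
\[
Z_t=(1+\lambda/t)^{N(t)}(1+\lambda)^{-n}
\]
is a positive martingale as $t$ decreases, starting from $Z_1=1$. If $N(t)/n>t+\epsilon$ for some $t$, then by monotonicity of $N$ this holds for some rational $t\in(0,1-\epsilon)$. For that $t$ we have $Z_t>e^{ng(t+\epsilon)}\ge e^{2n\epsilon^2}$. Doob's maximal inequality, applied to finite sets increasing to the rationals in $(0,1]$, gives \eqref{eq:onesided}. \qed

\section{Type I Error Control}\label{app:type1}

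For $\alpha\in(0,1)$, the SITN rule $h$ declares $X$ to be OOD when $\hat F_{\hat M}(\hat M)\ge1-\alpha$.

\begin{corollary}[{\cite[Corollary H.2]{sitn}}]
Let $k=2$ and $|C_1|=|C_2|=n/2$. With probability at least $1-\delta$ over the calibration samples,
\[
\Pid(h(X)=\mathrm{OOD})\le\alpha+4\sqrt{\frac1n\log\frac4\delta}+\sqrt{\frac1n\log\frac2\delta}.
\]
\end{corollary}

\begin{proof}
Write the bound as $\alpha+4\eta+b$, and put $m=n/2$. We may assume $\eta\le1/4$. Let $\tau$ be the least $t$ with $\hat F_{\hat M}(t)\ge1-\alpha$. Given the samples, the false positive rate is
\[
1-F_{\hat M}(\tau)+\Pid(\hat M=\tau).
\]
By \eqref{eq:onesided}, applied given $C_1$, we have $1-F_{\hat M}(\tau)\le\alpha+b$ except with probability $\delta/2$.

The remaining term is at most $\sum_{i=1}^2\Pid(\hat F_i(S_i)=\tau)$. The probabilities of the $m+1$ level sets of $\hat F_i$ are the spacings of $m$ uniform points. Each spacing exceeds $2\eta$ with probability $(1-2\eta)^m\le e^{-n\eta}$. Hence $\Pid(\hat M=\tau)\le4\eta$ except with probability
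\[
2(m+1)e^{-n\eta}\le2e^{-n\eta^2}=\delta/2,
\]
where we used $\log(m+1)\le\sqrt m\le\frac34\sqrt n\le n\eta(1-\eta)$.
\end{proof}

\end{document}
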